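\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Rate}{\mathcal{R}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Rates for Sliced Quantization of Probability Measures\\ on a Shared Support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the approximation of $N$ probability measures by discrete measures with $K$ common atoms. When the mean measure has intrinsic dimension $s$, the best squared Wasserstein error is of order $K^{-2/s}$ in the worst case. We show that for the sliced Wasserstein distance the corresponding rate is
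\[
\min\Bigl\{K^{-\frac2s},\ \ K^{-\frac{20}{13s}}(N/K)^{\frac6{13}},\ \ (N/K)^{\frac34+\frac5{4s}}\Bigr\}.
\]
The upper bound holds up to logarithms in every ambient dimension, without any assumption on densities. The lower bound holds up to an arbitrarily small power of $K$ once the ambient dimension is large enough. Slicing therefore removes the curse of dimensionality from the rate, but only through the ratio $K/N$, and with an exponent strictly between that of random subsampling and the parametric one. We obtain the analogous rate for every order $p\in[1,2]$.
\end{abstract}

\section{Introduction}

In flow cytometry or image analysis, a dataset is often a collection of probability measures $\mu^{(1)},\dots,\mu^{(N)}$ on $\R^d$ whose supports are too large for optimal transport (OT) computations. \citet{GBC} compress such a collection on a single set of $K$ atoms, each measure keeping its own weights. They show that the best atoms for the Wasserstein distance $W_2$ are the $K$-means centers of the mean measure $\overline\mu=\frac1N\sum_i\mu^{(i)}$. The mean squared error is then the quantization error of $\overline\mu$, which is of order $K^{-2/d}$.

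This rate is slow in high dimension. In their conclusion, \citet{GBC} suggest two remedies: to rely on an intrinsic dimension, and to replace the $K$-means objective by one based on sliced OT. The second suggestion leads to the problem
\begin{equation}\label{eq:problem}
\inf_{X\in(\R^d)^K}\ \frac1N\sum_{i=1}^N\ \min_{a^{(i)}\in\Sigma_K}\SW_p^p\Bigl(\mu^{(i)},\sum_{k=1}^Ka^{(i)}_k\delta_{x_k}\Bigr),
\end{equation}
where $\Sigma_K$ is the probability simplex and $\SW_p$ is the sliced Wasserstein distance.

Problem \eqref{eq:problem} does not split over Vorono\"i cells. Errors made in distant cells can cancel after projection. On the other hand, a projection can have gaps, and for $p>1$ a small imbalance of mass across a gap is expensive. In this paper, we determine the worst-case order of \eqref{eq:problem} in terms of $N$, $K$ and the intrinsic dimension of $\overline\mu$.

\subsection{Contributions}

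\begin{enumerate}
\item Theorem \ref{th:main} gives upper and lower bounds with matching exponents for all $N$ and $K$, every intrinsic dimension $s\ge1$ and every $p\in[1,2]$. There are three regimes. In the first, slicing brings no gain over $K$-means. In the third, sharing atoms brings no gain over individual quantization. In between, the optimal scheme combines atoms used by all measures with atoms reserved for one measure.
\item The upper bound rests on two estimates that need no lower bound on projected densities. Proposition \ref{prop:private} quantizes an arbitrary measure, and Proposition \ref{prop:common} controls the effect of a common grid on a measure that is spread out.
\item The lower bound rests on an arithmetic construction of point clouds whose projections have gaps in a large set of directions. For $p>3/2$, it shows that the parametric rate is out of reach in general, even for one measure with optimal atoms and weights.
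\item Section \ref{sec:downstream} transfers the upper bound to pairwise distances, covariance operators and Gram matrices.
\end{enumerate}

\subsection{Related works}

Quantization in Wasserstein distance is treated in \citet{GL}. Quantization of the mean measure was used by \citet{CLR} to vectorize measures, and by \citet{GBC} for OT-based learning. Our use of covering numbers as an intrinsic dimension follows \citet{WB}.

The sliced distance was introduced by \citet{RPDB}. The known approximation rates mostly concern empirical measures. With $K$ samples from a compactly supported measure, $\SW_p^p$ is $O(K^{-1/2})$ on average, and this is attained by a measure with two atoms. The parametric order $K^{-p/2}$ is obtained under conditions on the projected densities \citep{BL,MBW,PS}. For $p=1$, the sliced distance is an average half-space discrepancy, as noted by \citet{NWS}, so the upper bound $K^{-1/2-1/(2d)}$ for one measure follows from classical discrepancy theory \citep{Mat}. Sharp H\"older comparisons between $W_p$ and $\SW_p$ are given by \citet{Zig}. \citet{ALHK} quantize finitely many projections separately, which yields a sketch rather than a measure on $\R^d$. We are not aware of an earlier worst-case analysis of \eqref{eq:problem}.

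Several of our tools come from elsewhere. Random halving along a matching with few crossings is due to \citet{CW} and \citet{MWW}. Separating low and high frequencies to count point--hyperplane incidences is the high-low method \citep{GSW,CPZ}. Mean-preserving splitting on a grid is the principle of dual quantization \citep{PW}, and our analysis of it uses a finite-difference form of the inequality of \citet{Gla}. The lower bound combines digit expansions with strict convexity, in the spirit of \citet{Beh}.

\section{Background}

\subsection{Sliced optimal transport}

Let $d\ge2$ and $1\le p\le2$. We write $B(x,r)$ for a closed ball, $\X=B(0,1)\subset\R^d$, and $\sigma$ for the uniform probability on $\mathbb S^{d-1}$. The image of a measure $\mu$ by $x\mapsto\ip x\theta$ is $\mu_\theta$. For two nonnegative measures of equal finite mass,
\[
\SW_p^p(\mu,\nu)=\int W_p^p(\mu_\theta,\nu_\theta)\dd\sigma(\theta).
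\]
The quantity $\SW_p$ is a distance and is at most $W_p$. Its $p$-th power is subadditive and $1$-homogeneous in the pair $(\mu,\nu)$. On the line, the monotone coupling is optimal for every $p$, and it also minimizes the largest displacement.

\subsection{Intrinsic dimension and worst-case error}

Let $\mathcal N(S,r)$ be the least number of balls of radius $r$ that cover $S$. We fix $s\ge1$ and $A\ge1$, and consider families of probability measures on $\X$ such that
\begin{equation}\label{eq:dim}
\mathcal N(\supp\overline\mu,r)\le Ar^{-s}\qquad\text{for all }0<r\le1 .
\end{equation}
Every family satisfies \eqref{eq:dim} with $s=d$ and $A=3^d$. We define $\Err(N,K)^p$ as the supremum of \eqref{eq:problem} over the families that satisfy \eqref{eq:dim}.

We denote by $\G_r$ the standard partition of $\R^d$ into half-open cubes of diameter $r$. The letters $c,C$ stand for positive constants that may depend on $d,p,s,A$ and on the parameter $\eta$ below, but never on $N$, $K$ or the measures.

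\section{Main results}

Set
\[
\gamma=\min\Bigl\{\frac12,\frac3{4p}\Bigr\},\qquad h=K^{-1/s},\qquad m=K/N .
\]
Thus $h$ is the resolution reached by $K$ common atoms, and $m$ is the number of atoms per measure. Define
\begin{equation}\label{eq:rate}
\Rate(N,K)=\min\Bigl\{h,\ \ h\,(mh)^{-\frac{\gamma}{2-\gamma}},\ \ m^{-\gamma-\frac{1-\gamma}{s}}\Bigr\}.
\end{equation}

\begin{theorem}\label{th:main}
Let $1\le p\le 2$, $s\ge1$ and $A\ge1$.
\begin{enumerate}
\item[(i)] In every dimension $d\ge2$, for all $N,K\ge1$,
\[
\Err(N,K)\le C\log(2K)\,\Rate(N,K).
\]
\item[(ii)] For every $\eta>0$ there is $d_0$ such that, in every dimension $d\ge d_0$, for all $N,K\ge1$,
\[
\Err(N,K)\ge cK^{-\eta}\,\Rate(N,K).
\]
\end{enumerate}
\end{theorem}

The two parts are proven in Appendices \ref{app:upper} and \ref{app:lower}. For $p=2$ one has $\gamma=3/8$, and
\[
\Rate(N,K)^2=
\begin{cases}
K^{-2/s}&\text{if }\ K/N\le K^{1/s},\\[2pt]
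K^{-20/(13s)}\,(N/K)^{6/13}&\text{if }\ K^{1/s}\le K/N\le K^{16/(3s+13)},\\[2pt]
(N/K)^{3/4+5/(4s)}&\text{if }\ K/N\ge K^{16/(3s+13)}.
\end{cases}
\]
Taking $s=d$ shows that any $N\le K$ measures on $\X$ can be approximated on $K$ shared atoms with squared error $O((N/K)^{3/4}\log^2(2K))$. By part (ii), no exponent larger than $3/4$ is valid in all dimensions.

\paragraph{Two approximation results.} The first one concerns atoms reserved for a single measure.

\begin{proposition}[Private atoms]\label{prop:private}
Let $\mu$ be a probability measure on $\X$ whose support is covered by $n\ge1$ balls of radius $\rho\le1$. There is a probability measure $\nu$ on $\X$ with at most $Cn\log(2n)$ atoms such that
\[
\SW_p(\mu,\nu)\le C\rho^{1-\gamma}n^{-\gamma}.
\]
\end{proposition}

The second one concerns a common grid. For $x$ in a cube of $\G_r$, let $Y_x$ be the random vertex of this cube that has independent coordinates and mean $x$. The \emph{splitting} of $\mu$ on $\G_r$ is $\widetilde\mu=\int\mathrm{Law}(Y_x)\dd\mu(x)$.

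\begin{proposition}[Common atoms]\label{prop:common}
Let $0<r\le\rho\le1$ and $n>0$. Let $\mu$ be a measure on $\X$ of mass at most one such that $\mu(B(x,\rho))\le1/n$ for all $x$. Its splitting on $\G_r$ satisfies
\[
\SW_p(\mu,\widetilde\mu)\le C\,\frac{r^2}{\rho}\sqrt{\log(2\rho/r)}+Cr\,(nr)^{-1/(2p)}.
\]
\end{proposition}

These propositions are proven in Appendices \ref{app:private} and \ref{app:common}.

\paragraph{Construction of the quantized measures.} Half of the atoms are the vertices of a grid of mesh about $h$ around $\supp\overline\mu$. The other half is divided equally among the measures. At a coarser scale $\rho$, each measure has few cubes of mass much larger than $1/m$. It spends its private atoms on these cubes, and the rest of its mass is split on the common grid. The two errors are about $\rho^{1-\gamma}m^{-\gamma}$ and $h^2/\rho$. Balancing them gives the middle term of \eqref{eq:rate}.

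\begin{remark}[The objective has to change]
Let $\mu^{(i)}_K$ be the quantized measures of \citet{GBC}, let $\overline\mu_K$ be their mean, and let $\varepsilon_K(\overline\mu)$ be the optimal $K$-means cost of $\overline\mu$. Each center is the centroid of its cell, so
\[
\varepsilon_K(\overline\mu)=\int|x|^2\dd(\overline\mu-\overline\mu_K)
=d\iint t^2\dd(\overline\mu-\overline\mu_K)_\theta(t)\dd\sigma(\theta)
\le\frac{2d}N\sum_{i=1}^N\SW_p(\mu^{(i)},\mu^{(i)}_K).
\]
If $\overline\mu$ is uniform on $\X$, the sliced error of these measures is thus at least $cK^{-2/d}$.
\end{remark}

\section{Downstream tasks with quantized measures}\label{sec:downstream}

Let $p=2$, and let $\Phi(\mu)(\theta,\cdot)$ be the quantile function of $\mu_\theta$. The map $\Phi$ embeds $\SW_2$ isometrically in $L^2(\mathbb S^{d-1}\times[0,1])$ \citep{KZR}, and is the sliced counterpart of the linearized OT embedding. Define the covariance operator and the Gram matrix
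\[
\Sigma=\frac1N\sum_{i=1}^N\Phi(\mu^{(i)})\otimes\Phi(\mu^{(i)}),\qquad G_{ij}=\ip{\Phi(\mu^{(i)})}{\Phi(\mu^{(j)})},
\]
and let $\Sigma'$ and $G'$ be the same objects for approximations $\nu^{(1)},\dots,\nu^{(N)}$.

\begin{proposition}\label{prop:downstream}
Under \eqref{eq:dim}, there are probability measures $\nu^{(i)}$ on $K$ shared atoms for which each of
\[
\Bigl(\frac1{N^2}\sum_{i,j}\bigl|\SW_2(\nu^{(i)},\nu^{(j)})-\SW_2(\mu^{(i)},\mu^{(j)})\bigr|^2\Bigr)^{1/2},\qquad
\|\Sigma'-\Sigma\|_{\mathrm{HS}},\qquad \frac1N\|G'-G\|_F
\]
is at most $C\log(2K)\,\Rate(N,K)$.
\end{proposition}

The proof is in Appendix \ref{app:downstream}. For fixed $N$, the input of a principal component analysis is therefore recovered at the rate $K^{-3/8}$, for arbitrary measures on $\X$. For the linearized OT embedding, \citet{GBC} obtain $K^{-1/(2d)}$ under a Lipschitz assumption on the Monge maps.

\section{Conclusion}

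We determined the exponents of sliced quantization on a shared support in terms of the intrinsic dimension. In the worst case, slicing improves on the rate of $K$-means exactly when $K/N$ exceeds $K^{1/s}$, and it yields a rate in $K/N$ whose exponent stays bounded away from zero as the dimension grows.

Our constants depend on the ambient dimension, and we make no claim about running time. The lower bound needs a large ambient dimension, so better exponents may hold for a fixed pair $(s,d)$. Finding them, and treating the orders $p>2$, are natural next questions.

\appendix

\section{Proof of Proposition \ref{prop:private}}\label{app:private}

We repeatedly pair up the atoms and keep one atom of each pair at random. The pairs are chosen so that they are rarely separated by a hyperplane passing through a gap of the point cloud.

\subsection{Matchings with few weighted crossings}

Let $w\ge0$ be a measurable function on $\mathbb S^{d-1}\times\R$ such that each $w(\theta,\cdot)$ is $3$-Lipschitz and vanishes outside $[-3,3]$. Define
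\[
f(z)=\int w(\theta,\ip z\theta)\dd\sigma(\theta),\qquad
d_w(x,y)=\int\Bigl|\int_{\ip x\theta}^{\ip y\theta}w(\theta,t)\dd t\Bigr|\dd\sigma(\theta).
\]
Differentiating the inner integral along a rectifiable curve $\Gamma$ from $x$ to $y$ gives
\begin{equation}\label{eq:crofton}
d_w(x,y)\le\mathrm{length}(\Gamma)\,\max_\Gamma f .
\end{equation}

We use the following fact from semialgebraic geometry \citep[Chapter 4]{YC}. There is an integer $L_d$ with this property. If $Q$ is a closed cube of diameter $r$, $P$ is a polynomial of degree at most $d$ and $\tau\in\R$, then $\{z\in Q:P(z)\le\tau\}$ has at most $L_d$ connected components, and any two points of one component are joined inside it by a curve of length at most $L_d\,r$.

\begin{lemma}\label{lem:matching}
Let $E\subset\R^d$ have at most $M$ points, and let $0<\rho\le1$. There are disjoint pairs $\{x_i,y_i\}\subset E$, each contained in a cube of $\G_\rho$, which leave at most $L_d$ points unmatched in each cube and satisfy
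\[
\sum_id_w(x_i,y_i)\le C\rho\sum_{x\in E}f(x)+C\rho^{3/2}M^{1/2}.
\]
\end{lemma}

\begin{proof}
For a cube $Q$, let $\omega_Q$ be the uniform distance on $\overline Q$ from $f$ to the polynomials of degree at most $d$. We first show that
\begin{equation}\label{eq:poly}
\sum_{Q\in\G_r}\omega_Q^2\le Cr .
\end{equation}
By Fourier inversion in $t$ and polar coordinates, $f(z)=\int g(\xi)e^{i\ip z\xi}\dd\xi$, where
\[
g(\tau\theta)=c\,\tau^{1-d}\bigl(\widehat w(\theta,\tau)+\widehat w(-\theta,-\tau)\bigr),\qquad\tau>0 .
\]
The function $g$ is integrable, and $\int|\xi|^{d+1}|g|^2\dd\xi\le C\iint|\partial_tw|^2\dd t\dd\sigma\le C$. Let $f_j$ be the part of $f$ with frequencies $2^j\le|\xi|<2^{j+1}$. Then $f=\sum_{j\in\mathbb Z}f_j$ uniformly, and $\|f_j\|_2\le C2^{-j(d+1)/2}$.

A function $v\in L^2$ with spectrum in $B(0,\Lambda)$ satisfies
\[
\sum_{Q\in\G_r}\sup_Q|v|^2\le C\max(\Lambda,1/r)^d\,\|v\|_2^2 .
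\]
This follows by writing $v$ as its convolution with a Schwartz kernel at scale $1/\Lambda$ and applying the Cauchy--Schwarz inequality. If $2^jr\ge1$, we approximate $f_j$ by $0$ on each cube. The errors have $\ell^2(\G_r)$ norm at most $C2^{-j/2}$. If $2^jr<1$, we use the Taylor polynomial of degree $d$ and apply the inequality to the derivatives of order $d+1$. The errors have norm at most
\[
C(2^jr)^{d+1}r^{-d/2}\,2^{-j(d+1)/2}=Cr^{1/2}(2^jr)^{(d+1)/2}.
\]
Summing over $j$ proves \eqref{eq:poly}.

We now process the nested partitions $\G_r$, $r=2^{-j}\rho$, from fine to coarse. We start with one that separates the points of $E$, and we end with $\G_\rho$. Let $U_Q$ be the set of points of $Q$ that are unmatched when $Q$ is reached. Let $P$ be a best approximation of $f$ on $\overline Q$. As long as $Q$ has more than $L_d$ unmatched points, two of them lie in the same component of $\{z\in\overline Q:P(z)\le\max_{U_Q}P\}$, and we match them. By \eqref{eq:crofton}, such a pair satisfies
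\[
d_w(x,y)\le L_d\,r\,\bigl(\max_{U_Q}f+2\omega_Q\bigr).
\]
By induction $|U_Q|\le2^dL_d$. At a given level the sets $U_Q$ are disjoint, and at most $M$ of them are nonempty. By \eqref{eq:poly}, the pairs formed at level $r$ contribute at most $Cr\sum_{x\in E}f(x)+Cr\sqrt{Mr}$. The sum over $r$ is geometric.
\end{proof}

\subsection{One halving step}

\begin{lemma}\label{lem:halving}
Let $E\subset\X$ have at most $M$ points, let $0<\rho\le1$, and let $\alpha=\sum_{x\in E}\delta_x$. There are disjoint pairs $\{x_i,y_i\}\subset E$, leaving at most $L_d$ points unmatched in each cube of $\G_\rho$, and signs $\epsilon_i=\pm1$, such that $\beta=\alpha+\sum_i\epsilon_i(\delta_{x_i}-\delta_{y_i})$ satisfies
\[
\SW_p(\alpha/M,\beta/M)\le C\rho^{1-\gamma}M^{-\gamma}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a weight that detects gaps.} Fix $\theta$. Consider the intervals $I=[j\rho,(j+1)\rho)$ with $\alpha_\theta(I)>0$. There are at most $4/\rho$ of them. Let $I'$ and $I''$ be the open intervals with the same center as $I$ and lengths $3\rho$ and $5\rho$. Put $n_I=\alpha_\theta(I'')\ge1$, so that $\sum_In_I\le5M$. Define
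\[
w_I(t)=\sup_{J}\frac{\dist(t,J^c)}{\bigl(1+\alpha_\theta(J)/\sqrt{n_I}\bigr)^2},\qquad w(\theta,t)=\sum_Iw_I(t),
\]
where $J$ runs over the open subintervals of $I'$. Rational endpoints suffice, so $w$ is measurable. Each $w_I$ is $1$-Lipschitz and vanishes outside $I'$. Hence $w$ satisfies the assumptions of the previous subsection.

List the atoms of $\alpha_\theta$ in $I'$ with multiplicity as $t_1\le t_2\le\dots$, and continue the list with the right endpoint of $I'$. If $t_l\in J$ and $\alpha_\theta(J)\le b$, then $\dist(t_l,J^c)\le t_{l+\lfloor b\rfloor}-t_l$. These differences sum to at most $3\rho b$. Using $b=2^j\sqrt{n_I}$ for $j\ge0$, we get
\[
\int w_I\dd\alpha_\theta\le\sum_{j\ge0}4^{1-j}\cdot3\rho\,2^j\sqrt{n_I}\le C\rho\sqrt{n_I}.
\]
Summing over $I$ by Cauchy--Schwarz and integrating in $\theta$ gives $\sum_{x\in E}f(x)\le C\sqrt{M\rho}$.

Take the pairs of Lemma \ref{lem:matching}, and let $\chi(\theta,t)$ be the number of pairs with exactly one point in $\{x:\ip x\theta\le t\}$. Then
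\begin{equation}\label{eq:cross}
\iint\chi\,w\dd t\dd\sigma=\sum_id_w(x_i,y_i)\le C\rho^{3/2}M^{1/2}.
\end{equation}

\emph{Step 2: random signs.} Choose the $\epsilon_i$ independently and uniformly. Fix $\theta$, and put
\[
\Xi(t)=(\beta_\theta-\alpha_\theta)((-\infty,t]),\qquad Z_I=\sup_{t\in I'}|\Xi(t)| .
\]
Then $\E\,\Xi(t)^2=\chi(\theta,t)$. Only pairs that project inside $I''$ contribute to $\Xi$ on $I'$. On this interval $\Xi$ is thus a difference of two sequences of partial sums, each made of at most $n_I$ independent signs in a fixed order. Doob's inequality gives $\E Z_I^2\le16n_I$.

Match the unit masses of $\alpha_\theta$ and $\beta_\theta$ in increasing order, and let $J_l$ be the open interval between the $l$-th atoms. Then $|J_l|\le\rho$, and $\sum_l\one_{J_l}=|\Xi|$ almost everywhere. If the $l$-th atom of $\alpha_\theta$ lies in $I$, then $J_l\subset I'$. Evaluating $\Xi$ inside $J_l$, near the $l$-th atom of $\beta_\theta$, shows that $\alpha_\theta(J_l)\le Z_I$. By the definition of $w_I$,
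\[
|J_l|^{3/2}=C\int_{J_l}\dist(t,J_l^c)^{1/2}\dd t\le C\Bigl(1+\frac{Z_I}{\sqrt{n_I}}\Bigr)\int_{J_l}w_I^{1/2}\dd t .
\]
We sum over $l$ and apply Cauchy--Schwarz, first in the signs and then in $(I,t)$. Since $\sum_I|I'|\le12$,
\[
\E\,W_{3/2}^{3/2}(\alpha_\theta,\beta_\theta)\le C\sum_I\int_{I'}(\chi\,w_I)^{1/2}\dd t\le C\Bigl(\int\chi\,w\dd t\Bigr)^{1/2}.
\]
By \eqref{eq:cross}, some choice of signs gives $\SW_{3/2}^{3/2}(\alpha/M,\beta/M)\le C(\rho/M)^{3/4}$. For $p\le3/2$, we conclude by H\"older's inequality. For $p\ge3/2$, we use $|J_l|^p\le\rho^{p-3/2}|J_l|^{3/2}$.
\end{proof}

\subsection{Iteration}

\begin{proof}[Proof of Proposition \ref{prop:private}]
If $n\rho\le1$, one atom in each ball gives an error at most $2\rho\le2\rho^{1-\gamma}n^{-\gamma}$.

Assume $n\rho>1$, and let $j_0\ge0$ be the least integer with $2^{j_0}n\ge n^4$. The empirical measure $\mu'$ of $2^{j_0}n$ samples from $\mu$ satisfies $\E\,\SW_p^p(\mu,\mu')\le2\,\E\,\SW_1(\mu,\mu')\le Cn^{-2}$. For some sample we thus have $\SW_p(\mu,\mu')\le C/n\le C\rho^{1-\gamma}n^{-\gamma}$. After an arbitrarily small perturbation inside $\X$, the sample points are distinct and meet at most $Cn$ cubes of $\G_\rho$.

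For $j=j_0,\dots,1$, we have at most $2^jn$ active points, each of mass $1/(2^jn)$. We apply Lemma \ref{lem:halving} with $M=2^jn$. The unmatched points keep their mass and are never modified again. The points whose mass has doubled are the active points of the next step. The final measure has at most $n+Cnj_0$ atoms, and its distance to $\mu'$ is at most $C\sum_j\rho^{1-\gamma}(2^jn)^{-\gamma}\le C\rho^{1-\gamma}n^{-\gamma}$.
\end{proof}

\section{Proof of Proposition \ref{prop:common}}\label{app:common}

\begin{proof}
Fix $\theta$, and let $F$ and $\widetilde F$ be the distribution functions of $\mu_\theta$ and $\widetilde\mu_\theta$. For $0\le\lambda\le r$, put
\[
U(t)=\mu_\theta([t-r,t+r]),\qquad V(t)=\mu_\theta((t,t+\lambda]),
\]
\[
u(t)=\int\Bigl(\E\bigl(t-\ip{Y_x}\theta\bigr)_+-\bigl(t-\ip x\theta\bigr)_+\Bigr)\dd\mu(x).
\]
Then $u'=\widetilde F-F$. Since $\E Y_x=x$ and $|Y_x-x|\le r$, the integrand lies in $[0,r]$ and vanishes when $|t-\ip x\theta|>r$. Hence
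\begin{equation}\label{eq:u}
0\le u\le rU,\qquad\|u\|_1\le2r^2 .
\end{equation}

Under the monotone coupling of $\mu_\theta$ and $\widetilde\mu_\theta$, with coordinates $(y,\tilde y)$, we have $|y-\tilde y|\le r$. The integral of $(y-\tilde y-\lambda)_+$ equals $\int(\widetilde F(t)-F(t+\lambda))_+\dd t$. Displacements of the other sign correspond to $-\theta$. With $\Psi(\lambda)=\iint(u'-V)_+\dd t\dd\sigma$, we obtain
\begin{equation}\label{eq:psi}
\SW_1(\mu,\widetilde\mu)=2\Psi(0),\qquad
\SW_p^p(\mu,\widetilde\mu)=2p(p-1)\int_0^r\lambda^{p-2}\Psi(\lambda)\dd\lambda\quad(p>1).
\end{equation}

Fix a real $\varphi\in C_c^\infty(-1,1)$ of integral one whose moments of orders $1,\dots,d$ vanish. Let $P$ be the convolution in $t$ with $\rho^{-1}\varphi(\cdot/\rho)$.

\emph{Step 1: high frequencies.} We claim that
\begin{equation}\label{eq:high}
\int\|g-Pg\|_1\dd\sigma\le C\sqrt{r/n}\qquad\text{for }g\in\{u',U,V\}.
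\end{equation}
Define the vector measure $J=\int\E\int_0^1(Y_x-x)\,\delta_{x+t(Y_x-x)}\dd t\dd\mu(x)$. Each $\kappa\in\{\mu,\widetilde\mu,J/r\}$ has total variation at most one, and variation at most $C/n$ on every ball of radius $\rho$. For $\Omega>0$, convolve $\kappa$ with the uniform probability on $B(0,1/(4\Omega))$, whose Fourier transform is at least $1/2$ on $B(0,2\Omega)$. Plancherel's identity, the inequality $\|\cdot\|_2^2\le\|\cdot\|_1\|\cdot\|_\infty$ and polar coordinates give
\[
\int_{\Omega\le|\omega|\le2\Omega}\int|\widehat\kappa(\omega\theta)|^2\dd\sigma\dd\omega\le\frac{C\Omega}{n}\max\{1,(\rho\Omega)^{-d}\}.
\]
Moreover,
\[
|\widehat U(\omega)|+|\widehat V(\omega)|\le C\min\{r,|\omega|^{-1}\}\,|\widehat\mu(\omega\theta)|,\qquad
\widehat{u'}(\omega)=\frac{\widehat{\widetilde\mu}(\omega\theta)-\widehat\mu(\omega\theta)}{i\omega}=-\ip\theta{\widehat J(\omega\theta)} .
\]
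The multiplier of $1-P$ is at most $C\min\{1,\rho|\omega|\}^d$ in modulus, which absorbs the factor $\max\{1,(\rho\Omega)^{-d}\}$. Summing over dyadic $\Omega$,
\[
\int\|g-Pg\|_2^2\dd\sigma\le\frac Cn\sum_\Omega\Omega\min\{r,\Omega^{-1}\}^2\le\frac{Cr}n .
\]
Since $g-Pg$ vanishes outside $[-3,3]$, this proves \eqref{eq:high}.

\emph{Step 2: low frequencies.} Let $\varepsilon=r^2/\rho$. By \eqref{eq:u}, $\|Pu'\|_1\le C\varepsilon$. As $V\ge0$, this and \eqref{eq:high} give $\Psi(\lambda)\le C\varepsilon+C\sqrt{r/n}$.

For $\lambda>0$, put $\tau=4r^2/\lambda\ge4r$. By \eqref{eq:u}, $u'-V\le g_1+g_2$, where
\[
g_1(t)=u'(t)-\frac{u(t+\tau)-u(t)}\tau,\qquad
g_2(t)=\frac r\tau\bigl(U(t+\tau)+U(t+\lambda-\tau)\bigr)-V(t).
\]
Taylor's formula gives $\|Pg_1\|_1\le\tau\|(Pu)''\|_1\le C\tau r^2/\rho^2=C\varepsilon^2/\lambda$. Next, $g_2(t)=\int k(y-t)\dd\mu_\theta(y)$ with
\[
k=\frac r\tau\bigl(\one_{[\tau-r,\tau+r]}+\one_{[\lambda-\tau-r,\lambda-\tau+r]}\bigr)-\one_{(0,\lambda]} .
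\]
This kernel has integral zero and is symmetric about $\lambda/2$, so its first moment vanishes too. It is supported in $[-2\tau,2\tau]$, and $\|k\|_1\le2\lambda$. Hence $\|Pg_2\|_1\le C\lambda\tau^2/\rho^2=C\varepsilon^2/\lambda$.

The functions $g_1,g_2$ are combinations of translates of $u',U,V$ with bounded total weight, so they satisfy \eqref{eq:high} as well. Altogether,
\[
\Psi(\lambda)\le C\min\{\varepsilon,\varepsilon^2/\lambda\}+C\sqrt{r/n}.
\]
In \eqref{eq:psi}, the first term contributes at most $C\varepsilon^p$ if $p<2$, and at most $C\varepsilon^2\log(2\rho/r)$ if $p=2$. The second contributes at most $Cr^p(nr)^{-1/2}$.
\end{proof}

\section{Proof of Theorem \ref{th:main}(i)}\label{app:upper}

\begin{proof}
We always have $\Err\le1$, and $\Rate\ge c$ when $K$ is bounded. We may therefore assume that $K$ is large. By \eqref{eq:dim}, for $r=Ch\le1$ the cubes of $\G_r$ that meet $\supp\overline\mu$ have at most $K/2$ vertices in total. Splitting every measure on $\G_r$ gives $\Err\le r$, which is the first term of \eqref{eq:rate}.

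Since $\Rate\ge h/\max\{1,m\}$, this proves the theorem if $m\le C\log(2K)$. Otherwise, we choose an integer $n\ge1$ with $n\asymp m/\log(2K)$ for which Proposition \ref{prop:private} uses at most $m/2$ atoms. The private atoms of all the measures then number at most $K/2$.

Each support is covered by $n$ balls of radius $\min\{1,(A/n)^{1/s}\}$. Proposition \ref{prop:private} gives $\Err\le Cn^{-\gamma-(1-\gamma)/s}$. As $\gamma+(1-\gamma)/s\le1$, this is the third term of \eqref{eq:rate} up to a factor $C\log(2K)$.

For the second term, put
\[
\rho=r\,(nr)^{\gamma/(2-\gamma)},\qquad
\varepsilon=\rho^{1-\gamma}n^{-\gamma}=\frac{r^2}\rho=r\,(nr)^{-\gamma/(2-\gamma)}.
\]
If $nr\le1$, then $\Err\le r\le\varepsilon$. If $\rho\ge1$, then $\Err\le Cn^{-\gamma}\le C\varepsilon$. In the remaining case, $r\le\rho\le1$. For each $i$, fewer than $n$ cubes of $\G_\rho$ have $\mu^{(i)}$-mass larger than $1/n$. By Proposition \ref{prop:private} and homogeneity, the restriction of $\mu^{(i)}$ to these cubes is approximated on private atoms with error at most $C\varepsilon$.

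The rest of $\mu^{(i)}$ gives mass at most $C/n$ to each ball of radius $\rho$, and we split it on $\G_r$. One has $\gamma/(2-\gamma)\le1/(2p)$, because the left side is $1/3$ for $p\le3/2$ and $3/(8p-3)$ for $p\ge3/2$. Proposition \ref{prop:common} thus bounds the splitting error by $C\varepsilon\sqrt{\log(2K)}$. By subadditivity,
\[
\Err\le C\varepsilon\sqrt{\log(2K)}\le C\log(2K)\,h\,(mh)^{-\gamma/(2-\gamma)}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{th:main}(ii)}\label{app:lower}

For $\zeta\in[0,1]^{d-1}$, let $\pi_\zeta(x)=\ip x{(\zeta,1)}$, and define
\[
\Delta_p^p(\mu,\nu)=\int_{[0,1]^{d-1}}W_p^p\bigl((\pi_\zeta)_\#\mu,(\pi_\zeta)_\#\nu\bigr)\dd\zeta .
\]
The quantity $\Delta_p$ satisfies the triangle inequality and is invariant under translations. Also $\Delta_1\le\Delta_p\le C\,\SW_p$, by H\"older's inequality and a change of variables. We write $\R^d=\R^D\times\R^{D'}\times\R$, and $e_d$ is the last basis vector.

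\subsection{A measure that is hard to quantize}

\begin{lemma}\label{lem:conc}
Let $\phi_1,\dots,\phi_M$ be orthonormal complex functions on a probability space, with $\sum_j|\phi_j|^2=M$ pointwise. If $a,b$ are independent and uniform on $[0,1]^M$, then
\[
\mathbb P\Bigl(\bigl\|\textstyle\sum_j(a_j-b_j)\phi_j\bigr\|_{L^1}\le c\sqrt M\Bigr)\le e^{-cM}.
\]
\end{lemma}

\begin{proof}
At each point, the modulus of the sum has second moment $M/6$ and fourth moment at most $CM^2$. By H\"older's inequality, the expected $L^1$ norm is at least a constant times $\sqrt M$. By orthonormality, this norm is a $\sqrt2$-Lipschitz function of $(a,b)$. A uniform variable on $[0,1]$ is a $1$-Lipschitz function of a standard Gaussian variable, so Gaussian concentration applies.
\end{proof}

\begin{lemma}\label{lem:hard}
For every $\eta>0$ there is $D$ such that the following holds for all $D'\ge0$ and $R_0\ge1$, with constants that may depend on $R_0$. For every $n\ge1$, there is a probability measure $\mu_0$ on $\X\cap(\R^D\times\{0\}\times\R)$, with at most $Cn\log(2n)$ atoms, such that
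\[
\Delta_p(\mu_0,\nu)\ge c\,n^{-\gamma-\eta}
\]
for every probability measure $\nu$ on $B(0,R_0)$ with at most $n$ atoms.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to random weights.} Given points $z_1,\dots,z_M$ in $\X\cap(\R^D\times\{0\}\times\R)$ and $a\in[0,1]^M$, set
\[
\mu_a=\frac1M\sum_ja_j\delta_{z_j}+\Bigl(1-\frac1M\sum_ja_j\Bigr)\delta_{-e_d}.
\]
We will construct such points for an increasing sequence of values of $M$ with bounded ratios, so that for independent uniform $a,b$ and some fixed $\beta<\gamma+\eta$,
\begin{equation}\label{eq:separated}
\mathbb P\bigl(\Delta_p(\mu_a,\mu_b)\le4\varepsilon\bigr)\le e^{-cM},\qquad\varepsilon=cM^{-\beta}.
\end{equation}
This implies the lemma. Indeed, \eqref{eq:separated} gives $\mathbb P(\Delta_p(\mu_a,\nu)\le2\varepsilon)\le e^{-cM/2}$ for each fixed $\nu$. By rounding atoms and weights, the measures on $B(0,R_0)$ with at most $n$ atoms are covered by $\exp(Cn\log M)$ balls of $\Delta_p$-radius $\varepsilon$. Take $M\asymp n\log(2n)$ with a large enough constant. By a union bound, some $\mu_a$ is at distance at least $\varepsilon$ from all these measures.

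Below, $[q]=\{0,\dots,q-1\}$, and $\zeta'$ denotes the first $D$ coordinates of $\zeta$.

\emph{Step 2: the case $p\le3/2$.} Let $q\ge2$, $M=q^D$ and $z_u=(u/(q\sqrt D),0,0)$ for $u\in[q]^D$. Consider a $Cq$-Lipschitz function that equals $\exp(2\pi iq\sqrt D\,t)$ for $t\ge0$ and vanishes at $t=-1$. Testing against it gives
\[
\Delta_1(\mu_a,\mu_b)\ge\frac c{qM}\int_{[0,1]^D}\Bigl|\sum_u(a_u-b_u)e^{2\pi i\ip u{\zeta'}}\Bigr|\dd\zeta' .
\]
Lemma \ref{lem:conc} yields \eqref{eq:separated} with $\beta=1/2+1/D$.

\emph{Step 3: the points for $p>3/2$.} We build about $\sqrt M$ clusters, each a lattice of about $\sqrt M$ points. In many directions, one cluster projects onto separated values that all the other clusters avoid.

Fix $k\ge1$. For an integer $R_1\ge2$, put
\[
R_{j+1}=4R_j^2,\qquad\epsilon_j=\frac1{DR_j^2},\qquad q=R_k^2 .
\]
Then $16q=(4R_1)^{2^k}$ and $\prod_{j\le k}(4R_j)=4q/R_1$. The points are indexed by the pairs $(\mathbf x,u)$, where $\mathbf x=(x_1,\dots,x_k)$ with $x_j\in[R_j]^D$, and $u\in[q]^D$. Their number is
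\[
M=q^D\prod_{j\le k}R_j^D\asymp q^{(2-2^{-k})D}.
\]
Let $o_j=o_j(\mathbf x)=\sum_{l\le j}\epsilon_lx_l$, with $o_0=0$. For $v\in[q]^D$, consider the cube
\[
Y(\mathbf x,v)=v+o_k(\mathbf x)+[0,\epsilon_k/4]^D .
\]
Since $\epsilon_{j+1}R_{j+1}=\epsilon_j/4$ and $\epsilon_1R_1<1$, downward induction shows that every $y\in Y(\mathbf x,v)$ satisfies
\begin{equation}\label{eq:digits}
y-v-o_j\in[0,\epsilon_j/4]^D\quad(1\le j\le k),\qquad y-v\in[0,1)^D .
\end{equation}
Thus $y$ determines $v,x_1,\dots,x_k$ in turn. The $M$ cubes are disjoint subsets of $[0,q]^D$, each of relative volume $(4Dq^2)^{-D}$.

For an index $(\mathbf x,u)$, define affine functions of $y\in[0,q]^D$ by
\[
\ell_j(y)=\ip{y-o_{j-1}}{x_j}-\frac{\epsilon_j}2|x_j|^2\quad(1\le j\le k),\qquad
\ell_{k+1}(y)=\ip{y-o_k}u,\qquad
\psi_{\mathbf x,u}=\sum_{j=1}^{k+1}\lambda_j\ell_j .
\]
Here $\lambda_j=\kappa_j/(2DqR_j)$, with $\kappa_1=1$ and $\kappa_{j+1}=\lambda_j\epsilon_j/32$. We have $|\lambda_j\ell_j|\le\kappa_j$ and $\kappa_{j+1}\le\kappa_j/2$. Therefore $|\psi_{\mathbf x,u}|\le2$, and
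\begin{equation}\label{eq:tail}
\sum_{l>j}|\lambda_l\ell_l|\le\lambda_j\epsilon_j/16 .
\end{equation}
Since $\lambda_{j+1}/\lambda_j=1/(256D^2qR_j^4)$, we also have $\lambda_{k+1}\ge cq^{-k-5}$. We define $z_{\mathbf x,u}$ by the identity
\[
\pi_\zeta(z_{\mathbf x,u})=\frac{\psi_{\mathbf x,u}(q\zeta')}{4\sqrt{D+1}}\qquad\text{for all }\zeta .
\]
These points lie in $\X\cap(\R^D\times\{0\}\times\R)$, and their projections lie in $[-1/2,1/2]$.

\emph{Step 4: gaps.} Let $y=q\zeta'\in Y(\mathbf x^*,v)$. Take $\mathbf x\ne\mathbf x^*$, and let $j$ be the first index with $x_j\ne x_j^*$. The functions $\ell_1,\dots,\ell_{j-1}$ and the offset $o_{j-1}$ are the same for $\mathbf x$ and $\mathbf x^*$. By \eqref{eq:digits}, $y-o_{j-1}=v+\epsilon_j\xi$ with $\xi\in x_j^*+[0,1/4]^D$. The two values of $\ell_j(y)$ differ by
\[
\ip v{x_j^*-x_j}+\frac{\epsilon_j}2\bigl(|\xi-x_j|^2-|\xi-x_j^*|^2\bigr).
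\]
The first term is an integer. The difference of squares is at least $|x_j-x_j^*|^2/2\ge1/2$, because $x_j-x_j^*$ is an integer vector, and it is at most $DR_j^2$. The second term thus lies in $[\epsilon_j/4,1/2]$, and the sum has modulus at least $\epsilon_j/4$. By \eqref{eq:tail},
\begin{equation}\label{eq:gap1}
|\psi_{\mathbf x^*,u}(y)-\psi_{\mathbf x,u'}(y)|\ge\lambda_j\epsilon_j/8\ge\lambda_{k+1}\qquad\text{for all }u,u' .
\end{equation}
Within the cluster $\mathbf x^*$ we have $\ell_{k+1}(y)\in\ip vu+[0,1/4]$, since $Dq\epsilon_k=1$. Hence
\begin{equation}\label{eq:gap2}
|\psi_{\mathbf x^*,u}(y)-\psi_{\mathbf x^*,u'}(y)|\ge\tfrac34\lambda_{k+1}\qquad\text{if }\ip vu\ne\ip v{u'} .
\end{equation}

Give the label $e^{2\pi i\ip vu/q}$ to $z_{\mathbf x^*,u}$, and the label $0$ to the other points and to $-e_d$. By \eqref{eq:gap1} and \eqref{eq:gap2}, points with different labels have projections at distance at least $cq^{-k-5}$. Labels have modulus at most one, so every coupling moves at least half the difference of the mean labels over this distance. This gives
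\[
W_p^p\bigl((\pi_\zeta)_\#\mu_a,(\pi_\zeta)_\#\mu_b\bigr)\ge\frac{cq^{-p(k+5)}}M\,|T(\mathbf x^*,v)|,\qquad
T(\mathbf x^*,v)=\sum_u(a-b)_{\mathbf x^*,u}\,e^{2\pi i\ip vu/q}.
\]
Integrating over the $M$ cubes,
\[
\Delta_p^p(\mu_a,\mu_b)\ge cq^{-p(k+5)-2D}\cdot\frac1M\sum_{\mathbf x^*,v}|T(\mathbf x^*,v)| .
\]
Apply Lemma \ref{lem:conc} to the uniform probability on the pairs $(\mathbf x^*,v)$ and the functions
\[
\phi_{\mathbf x,u}(\mathbf x^*,v)=(M/q^D)^{1/2}\,\one_{\mathbf x=\mathbf x^*}\,e^{2\pi i\ip vu/q}.
\]
With probability at least $1-e^{-cM}$, the average of $|T|$ is at least $cq^{D/2}$. This proves \eqref{eq:separated} with
\[
\beta=\frac{3D/(2p)+k+5}{(2-2^{-k})D}.
\]
Choosing $k$ and then $D$ large makes $\beta<3/(4p)+\eta$.
\end{proof}

\subsection{Localization along a line}

We will stack copies of $\mu_0$ along the last axis. The next lemma shows that an approximation of the stack has to approximate the copies with nearby atoms. Put
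\[
b=2\sqrt d+1,\qquad R=17bd,\qquad H=4\sqrt d\,R,\qquad c_l=lHe_d,\qquad B_l=B(c_l,R).
\]

\begin{lemma}\label{lem:local}
Let $\mu=\frac1L\sum_{l=1}^L\mu_l$, where $\mu_l$ is a probability measure on $B(c_l,2)$. Let $\nu$ be a finitely supported probability measure on $\R^d$. Let $\nu_l$ be $\nu$ conditioned on $B_l$, or $\delta_{c_l}$ if $\nu(B_l)=0$. Then
\[
\frac1L\sum_{l=1}^L\Delta_p^p(\mu_l,\nu_l)\le C\Delta_p^p(\mu,\nu).
\]
\end{lemma}

\begin{proof}
Let $O$ be the complement of $\bigcup_{l\le L}B_l$, and let $x\in O$. We claim that $\pi_\zeta(x)$ is at distance more than $b$ from $\{H,\dots,LH\}$ for at least half of the $\zeta$. Suppose first that $|x_j|\ge8b$ for some $j<d$. As $\zeta_j$ varies, $\pi_\zeta(x)$ is uniform on an interval of length $|x_j|$. The proportion of this interval within $b$ of $H\mathbb Z$ is at most $2b/H+2b/|x_j|\le1/2$. If there is no such $j$, then $|\pi_\zeta(x)-lH|\le b$ would imply $|x-c_l|\le16bd+b\le R$. This proves the claim. The projection of $\mu_l$ lies within $b-1$ of $lH$, so
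\[
\nu(O)\le2\Delta_p^p(\mu,\nu).
\]

Fix $\zeta$. Let $\Gamma$ be a coupling of $\mu$ and $\nu$ that is optimal for $|\pi_\zeta(x)-\pi_\zeta(y)|^p$, and let $\tau(\zeta)$ be its cost. Let $\Gamma_l$ be its restriction to $B_l\times B_l$, of mass $g_l$. The projections of distinct balls $B_l$ are at distance at least one, so $1-\sum_lg_l\le\tau(\zeta)+\nu(O)$.

Put $n_l=\max\{1/L,\nu(B_l)\}$. The marginals of $\Gamma_l/n_l$ are dominated by $\mu_l$ and $\nu_l$. We complete it into a coupling of these two measures, at an additional cost of at most $C(1-g_l/n_l)$. Since
\[
\frac1L\Bigl(1-\frac{g_l}{n_l}\Bigr)\le n_l-g_l\le\Bigl(\frac1L-g_l\Bigr)+\bigl(\nu(B_l)-g_l\bigr),
\]
the average cost of these couplings is at most $C(\tau(\zeta)+\nu(O))$. We conclude by integrating in $\zeta$.
\end{proof}

\subsection{The hard family}

\begin{proof}[Proof of Theorem \ref{th:main}(ii)]
Fix $\eta>0$, take $D$ from Lemma \ref{lem:hard}, and assume $D'=d-D-1\ge1/\eta$. We first show that, if $mh\ge1$ and $h\le\rho\le m^{-1/s}$, then
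\begin{equation}\label{eq:lower}
\Err(N,K)\ge cK^{-6\eta}\min\bigl\{\rho^{1-\gamma}m^{-\gamma},\ h^2/\rho\bigr\}.
\end{equation}

\emph{Step 1: the measures.} Let $L=\lceil1/\rho\rceil$ and $n=\lceil2m/L\rceil+1$, so that $n\asymp m\rho$ and $n\le4K$. Let $\mu_0$ be given by Lemma \ref{lem:hard} for $2n$ atoms and $R_0=R+1$. Choose $t_1,\dots,t_N$ in $\{0\}\times\R^{D'}\times\{0\}$, of norm at most $h/\rho$, with mutual distances at least
\[
\delta=cN^{-1/D'}h/\rho\ge cK^{-\eta}h/\rho .
\]
Let $\mu_{il}$ be the translate of $\mu_0$ by $c_l+t_i$, and let $\mu^{(i)}=\frac1L\sum_{l=1}^L\mu_{il}$. These measures will be rescaled in Step 3.

\emph{Step 2: the error.} Let $\nu^{(1)},\dots,\nu^{(N)}$ be probability measures on a common set $X$ of at most $K$ points. Let $\nu_{il}$ be given by Lemma \ref{lem:local}, and put $\varepsilon_{il}=\Delta_p(\mu_{il},\nu_{il})$. Write $x''$ for the component of $x$ in $\{0\}\times\R^{D'}\times\{0\}$. The sets
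\[
S_{il}=\{x\in B_l:|x''-t_i|<\delta/2\}
\]
are disjoint. At least half of them thus contain at most $2m/L$ points of $X$. Fix such a pair $(i,l)$ and write $\nu_{il}=\nu'+\nu''$, where $\nu'$ is the restriction to $S_{il}$. Then $\nu'$ has at most $n$ atoms.

We bound the mass $\omega$ of $\nu''$. Take $c_l$ as the origin. For $j=1,2$, the polynomial $\zeta\mapsto\int\pi_\zeta^j\dd(\nu_{il}-\mu_{il})$ has $L^1$ norm at most $C\varepsilon_{il}$. Its coefficients are therefore at most $C\varepsilon_{il}$, and so are the differences between the moments of orders one and two of the two measures. Since $x''=t_i$ on the support of $\mu_{il}$,
\[
\omega\,\delta^2/4\le\int|x''-t_i|^2\dd(\nu_{il}-\mu_{il})\le C\varepsilon_{il}.
\]
By Proposition \ref{prop:private} with radius one, rescaled to $B_l$ and to the mass $\omega$, we can replace $\nu''$ by a measure on $B_l$ with at most $n$ atoms, with error at most $C\omega^{1/p}n^{-\gamma}\log(2n)$. (For bounded $n$, one atom suffices.) Adding $\nu'$ gives a probability measure with at most $2n$ atoms. By Lemma \ref{lem:hard},
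\[
cn^{-\gamma-\eta}\le\varepsilon_{il}+C(\varepsilon_{il}/\delta^2)^{1/p}\,n^{-\gamma}\log(2n).
\]
As $p\le2$, it follows that
\[
\varepsilon_{il}\ge c\min\{n^{-\gamma-\eta},\ \delta^2n^{-3\eta}\}\ge cK^{-5\eta}\min\{(m\rho)^{-\gamma},\ h^2/\rho^2\}.
\]
This holds for half of the pairs $(i,l)$. By Lemma \ref{lem:local}, the same lower bound holds for $\bigl(\frac1N\sum_i\SW_p^p(\mu^{(i)},\nu^{(i)})\bigr)^{1/p}$.

\emph{Step 3: the intrinsic dimension.} Dilate all the measures by $1/(2LH)\asymp\rho$. The union $S$ of their supports now lies in $\X$. Each $\mu^{(i)}$ has at most $CLn\log(2K)\le Cm\log(2K)$ atoms. We bound $\mathcal N(S,r)$ in three ranges.
\begin{itemize}
\item If $\rho\le r\le1$, then $S$ lies within $r/2$ of a segment of length at most one, so $\mathcal N(S,r)\le C/r$.
\item If $h\le r<\rho$, one ball covers the $N$ translates of an atom by the $t_i$. Hence $\mathcal N(S,r)\le Cm\log(2K)$, and $m\le\rho^{-s}\le r^{-s}$.
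\item If $r<h$, then $\mathcal N(S,r)\le|S|\le CK\log(2K)$, and $K=h^{-s}\le r^{-s}$.
\end{itemize}
Thus $\mathcal N(S,r)\le A'r^{-s}$ with $A'=C\log(2K)\ge1$. After a further dilation by $1/A'$, condition \eqref{eq:dim} holds with $A=1$. The two dilations multiply the error by at least $c\rho/\log(2K)$, which proves \eqref{eq:lower}.

\emph{Step 4: the choice of $\rho$.} Suppose $mh\ge1$. The two terms in \eqref{eq:lower} are equal at $\rho_*=h(mh)^{\gamma/(2-\gamma)}\ge h$, and the first is the smaller one for $\rho\le\rho_*$. With $\rho=\min\{\rho_*,m^{-1/s}\}$ we obtain
\[
\Err(N,K)\ge cK^{-6\eta}\min\bigl\{h(mh)^{-\gamma/(2-\gamma)},\ m^{-\gamma-(1-\gamma)/s}\bigr\}\ge cK^{-6\eta}\,\Rate(N,K).
\]
Suppose $mh<1$, and let $N'=\lfloor Kh\rfloor$. Then $1\le N'<N$ and $1\le Kh/N'\le2$. Repeating each of $N'$ measures at least $\lfloor N/N'\rfloor$ times shows that $\Err(N,K)\ge\frac12\Err(N',K)$. Inequality \eqref{eq:lower} for $N'$, with $\rho=h$, gives $\Err(N,K)\ge cK^{-6\eta}h\ge cK^{-6\eta}\Rate(N,K)$. Replacing $\eta$ by $\eta/6$ concludes the proof.
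\end{proof}

\section{Proof of Proposition \ref{prop:downstream}}\label{app:downstream}

\begin{proof}
Let $\varepsilon_i=\SW_2(\mu^{(i)},\nu^{(i)})$ and $\varepsilon^2=\frac1N\sum_i\varepsilon_i^2$. By Theorem \ref{th:main}(i), or by taking $\nu^{(i)}=\delta_0$, we can arrange that $\varepsilon\le\min\{1,C\log(2K)\Rate(N,K)\}$. The distance between the measures $i$ and $j$ changes by at most $\varepsilon_i+\varepsilon_j$, so the first quantity is at most $2\varepsilon$.

Let $T$ and $T'$ be the operators on $\R^N$ whose columns are $\Phi(\mu^{(i)})/\sqrt N$ and $\Phi(\nu^{(i)})/\sqrt N$. Then $\|T\|_{\mathrm{HS}}\le1$ and $\|T'-T\|_{\mathrm{HS}}=\varepsilon$. Since $\Sigma=TT^*$ and $G/N=T^*T$, the other two quantities are at most $2\varepsilon+\varepsilon^2\le3\varepsilon$.
\end{proof}

\end{document}
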